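# Gains and Losses

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Qualitative Law of Likelihood

## 1 The Law of Likelihood

According to the **law of likelihood** (LL), an observation favors whichever of two hypotheses makes it more probable. The manuscript *Qualitative, Objective Likelihoodism* [QUOL] argues that the law does not depend on numerical probability. Suppose that every simple hypothesis in $H_1$ makes $E$ more likely than every simple hypothesis in $H_2$ does. Theorem 4 of [QUOL], which I take to be its main result, says that no agent obeying a few axioms of comparative belief loses confidence in $H_1$, as against $H_2$, upon learning $E$. How much work does that conclusion require?

In this paper, I prove the theorem from exactly the stated axioms, using one short lemma and a one-paragraph argument. The simplification comes from never comparing the likelihoods of the two composite hypotheses. Instead, each simple likelihood is compared with a single threshold: the likelihood of $E$ given $H_1\cup H_2$. The argument also allows ties among the likelihoods.

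Section two explains the idea for Bayesian agents. Section three states the qualitative theorem and compares its proof with earlier work. It also treats the companion result on the **likelihood principle** (LP). Proofs are in the appendix, and §5.1 contains the entire proof of the main theorem.

## 2 Favoring among Bayesians

Let $H_1$ and $H_2$ be disjoint finite sets of simple hypotheses, and let $H=H_1\cup H_2$. For a Bayesian with credence function $Q$, and for $\theta\in H$,

$$\frac{Q(\theta|E\cap H)}{Q(\theta|H)}=\frac{Q(E|\theta)}{Q(E|H)}$$

whenever these quantities are defined. So $\theta$ loses credence exactly when its likelihood is below the threshold $Q(E|H)$.

Now suppose $H_1$ loses credence. Then some member of $H_1$ loses. Because the total is fixed, some member of $H_2$ does not. The threshold separates those two hypotheses, so a member of $H_1$ has smaller likelihood than a member of $H_2$.

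In the numerical setting, this reasoning is familiar.[1] Its advantage here is that it uses only the *direction* in which credences move, so it transfers to comparative belief step by step.

[1] The displayed identity expresses the classical symmetry of evidential relevance; see [Carnap, 1950], [Evans, 2015], and, for a survey of numerical proofs, [Molnar, 2026]. The use of a threshold is the single-crossing argument from the theory of monotone likelihood ratios; see [Karlin and Rubin, 1956].

## 3 Qualitative Likelihoodism

I use the framework of [QUOL]. Let $\Theta$ be the set of simple hypotheses and $\Omega$ the set of outcomes. Events form an algebra on $\Delta=\Theta\times\Omega$. A **hypothesis** is a nonempty set $H\subseteq\Theta$, identified with $H\times\Omega$. An **observable event** $E\subseteq\Omega$ is identified with $\Theta\times E$. I write $\theta$ for $\{\theta\}$.

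An agent has a relation $\le$ on expressions $A|B$, read "$A$ given $B$," where $B$ lies outside her collection of **null** events. Its strict part is $<$, and $\sim$ denotes a tie. Agents share a likelihood ordering $\sqsubseteq$ on expressions $E|\theta$, with strict part $\sqsubset$ and ties $\equiv$.

Call $A\supseteq B\supseteq C$ a **chain** if $A$ and $B$ are non-null. Its **upper link** is $B|A$, its **lower link** is $C|B$, and its **span** is $C|A$. For numerical probabilities, the span is the product of the links.

Here are the axioms, which [QUOL] adapts from [Krantz et al., 1971]. I keep its numbering.

- **C0.** For observable $A,B$ and all $\theta,\eta\in\Theta$, we have $A|\theta\le B|\eta$ exactly when $A|\theta\sqsubseteq B|\eta$.
- **C1.** The relation $\le$ is reflexive, transitive, and total.
- **C3A.** $A|A\sim B|B$.
- **C4.** $A\cap B|B\sim A|B$.
- **C5.** Let $A\cap B=A'\cap B'=\emptyset$. The premises $A|C\le A'|C'$ and $B|C\le B'|C'$ imply $A\cup B|C\le A'\cup B'|C'$, strictly when *both* premises are strict.
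- **C6.** For chains $A\supseteq B\supseteq C$ and $A'\supseteq B'\supseteq C'$, the premises $B|A\le C'|B'$ and $C|B\le B'|A'$ imply $C|A\le C'|A'$, strictly when *either* premise is strict.

Since C0 places every simple hypothesis to the right of the bar, simple hypotheses are non-null. In §5.2, I show how to relax that requirement.

### 3.1 The Qualitative Law of Likelihood

Given a set of axioms $\mathcal C$, say that $E$ **$\mathcal C$-favors** $H_1$ to $H_2$ if

$$H_1|E\cap(H_1\cup H_2)\ \ge\ H_1|H_1\cup H_2 \tag{$*$}$$

for every ordering that satisfies $\mathcal C$ and for which both sides are defined.

**Theorem 1** *Let $\mathcal C$ contain C0, C1, C3A, and C4–C6. Let $E$ be observable, and let $H_1,H_2$ be disjoint finite hypotheses. If $E|\theta_2\sqsubseteq E|\theta_1$ for all $\theta_1\in H_1$ and $\theta_2\in H_2$, then $E$ $\mathcal C$-favors $H_1$ to $H_2$.*

Theorem 4 of [QUOL] is the special case in which $\Theta$ is finite and all the likelihood comparisons are strict.

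The lemmas in [QUOL] lay out a route with three stages:

1. Bound the likelihood of a union by the likelihoods of its parts (Lemmas 2 and 4).[2]
2. Build up from simple hypotheses to $E|H_2<E|H_1$ (Lemma 6).
3. Convert that comparison into $(*)$ (Lemma 5).

The proof of Lemma 4 there stops at the case of tied likelihoods, and Lemma 6 is stated without proof. My proof eliminates the first two stages. It conditions only on $H_1\cup H_2$, on $E\cap(H_1\cup H_2)$, and on simple hypotheses. So it also avoids asking whether intermediate unions are non-null, a question on which the six axioms are silent.

Two ingredients are borrowed. The proofs of Lemmas 2 and 5 in [QUOL] already apply C6 to two chains with the same span, and the former already ends by contradicting C3A. What I add is to apply those devices directly to simple hypotheses, against a common threshold.

The closest other result is Theorem 1 of [Mayo-Wilson and Saraf, 2020]. It permits ties and includes a converse, which for composite hypotheses rests on an additional assumption. Its axioms are stronger. They include a maximality axiom, a second product axiom, and the following form of additivity:

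- **C5⁺.** As C5, but the conclusion is strict when *either* premise is strict.

My proof needs none of these three.[3] When C5⁺ is available, the same argument gives a strict conclusion.

**Theorem 2** *In Theorem 1, suppose that C5⁺ holds and that all the likelihood comparisons are strict. Then $(*)$ is strict.*

The difference between C5 and C5⁺ matters, as the following example shows. It uses a possibility measure with product conditioning (see [Dubois and Prade, 1988]).

**Example:** Let $\Theta=\{\theta_1,\theta_2\}$, $\Omega=\{e,f\}$, and $E=\{e\}$. Give $(\theta_2,e)$ weight $1/2$ and the other three points weight $1$. Let $m(A)$ be the largest weight in $A$, with $m(\emptyset)=0$. Take only $\emptyset$ to be null, order the expressions $A|B$ by $m(A\cap B)/m(B)$, and define $\sqsubseteq$ by C0.

Axioms C1, C3A, and C4 are immediate. C5 holds because the value of a union is the larger of the values of its parts. C6 holds because spans are products of links, and its premises make both primed links positive. Here $E|\theta_2<E|\theta_1$, and yet $E|\Theta\sim E|\theta_1$ and $\theta_1|E\sim\theta_1|\Theta$.

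Thus Lemmas 2 and 5 of [QUOL] fail under C5 as printed; the proof of Lemma 2 tacitly uses C5⁺. Theorem 1 shows that the main theorem is nevertheless true as stated.

[2] A principle of this kind is an axiom, "alternative presumption," in [Koopman, 1940].

[3] My comparison with Mayo-Wilson and Saraf concerns their statements and axioms. I have not compared my argument with the proofs in their appendix.

### 3.2 A Qualitative Likelihood Principle

The companion result, Theorem 5 of [QUOL], uses two further axioms.

- **C2.** $\Delta$ is non-null, and the null events are those $A$ for which $A|\Delta\sim\emptyset|\Delta$.
- **C6′.** As C6, but with premises $B|A\le B'|A'$ and $C|B\le C'|B'$.[4]

**Theorem 3** *Let $\le$ satisfy C0–C2, C4, and C6′. Let $A$ and $B$ be non-null observable events. Suppose there are observable events $C_\theta$ such that, for all $\theta,\eta\in\Theta$,*

1. *$A|\theta\equiv B\cap C_\theta|\theta$;*
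2. *$B$ and $C_\theta$ are independent given $\theta$, in the sense that $C_\theta|B\cap\theta\sim C_\theta|\theta$;*
3. *$C_\theta|\theta\equiv C_\eta|\eta$.*

*Then for all $\theta,\eta\in\Theta$, we have $\theta|A\le\eta|A$ if and only if $\theta|B\le\eta|B$.*

Condition 2 is independence in the form used by the proof in [QUOL]. The notation in the statement there, read literally, interchanges $B$ and $C_\theta$; I show in §5.3 that the theorem fails on that reading. My proof of Theorem 3 condenses the original argument, and I claim no new idea for it.

[4] The strict clause of C6′ fails for ordinary probabilities when $C=C'=\emptyset$. Mayo-Wilson and Saraf [2020] restrict it to non-null $C$. The proof below also works with their version if each $A\cap\theta$ is non-null.

## 4 Conclusions and Future Research

The qualitative law of likelihood follows from two facts. A simple hypothesis loses credence exactly when its likelihood falls below a common threshold, and the parts of a partition cannot all lose. Finiteness enters only when C5 is iterated, so the proof extends unchanged to countable hypotheses for agents who satisfy C5 for countable disjoint unions.

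I have not addressed the converse for composite hypotheses. That problem requires constructing agents who share a given likelihood ordering, and the weakness of C5 may leave more room for such constructions than C5⁺ does.

## References

Rudolf Carnap. *Logical Foundations of Probability*. University of Chicago Press, 1950.

Didier Dubois and Henri Prade. *Possibility Theory*. Plenum Press, 1988.

Michael Evans. *Measuring Statistical Evidence Using Relative Belief*. Chapman & Hall/CRC, 2015.

Samuel Karlin and Herman Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27:272–299, 1956.

Bernard O. Koopman. The axioms and algebra of intuitive probability. *Annals of Mathematics*, 41:269–292, 1940.

David H. Krantz, R. Duncan Luce, Patrick Suppes, and Amos Tversky. *Foundations of Measurement*, volume I. Academic Press, 1971.

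Conor Mayo-Wilson and Aditya Saraf. Qualitative robust Bayesianism and the likelihood principle. arXiv:2009.03879, 2020.

Grant Molnar. On the symmetry of evidential support. arXiv:2603.29786, 2026.

[QUOL] *QUOL: Qualitative, Objective Likelihoodism*. Manuscript.

## 5 Appendix

### 5.1 Qualitative LL

Let $H=H_1\cup H_2$. Fix an ordering that satisfies the axioms of Theorem 1 and for which $H$ and $E\cap H$ are non-null. Say that an event $X$ **loses** if $X|E\cap H<X|H$, and that it **gains** if $X|E\cap H>X|H$.

**Lemma 1** *A simple hypothesis $\theta\in H$ loses if and only if $E|\theta<E|H$. It gains if and only if $E|\theta>E|H$.*

**Proof:** Consider the following two chains, whose links I have rewritten using C4.

| Chain | Upper link | Lower link |
|---|---|---|
| $H\supseteq E\cap H\supseteq E\cap\theta$ | $E\mid H$ | $\theta\mid E\cap H$ |
| $H\supseteq\theta\supseteq E\cap\theta$ | $\theta\mid H$ | $E\mid\theta$ |

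Both have span $E\cap\theta|H$, which is not strictly below itself. So by C6, applied to the chains in each order, neither of the following pairs can hold with one or both inequalities strict:

$$\begin{aligned}
\text{(a)}\quad & E|H\le E|\theta &&\text{and}\quad \theta|E\cap H\le\theta|H,\\
\text{(b)}\quad & \theta|H\le\theta|E\cap H &&\text{and}\quad E|\theta\le E|H.
\end{aligned}$$

Now use totality. If $\theta$ loses, then excluding (a) gives $E|\theta<E|H$. If $E|\theta<E|H$, then excluding (b) shows that $\theta$ loses. The claim about gains follows with (a) and (b) interchanged. $\square$

**Proof of Theorem 1:** Suppose that $(*)$ fails, so that $H_1$ loses. By C5, a disjoint union of finitely many non-losers does not lose. Hence *some $\theta_1\in H_1$ loses*. Next, $H$ does not lose, because C4 and C3A give

$$H|E\cap H\ \sim\ E\cap H|E\cap H\ \sim\ H|H.$$

But $H$ is the disjoint union of $H_1$ and the members of $H_2$, and by the strict clause of C5, a disjoint union of finitely many losers loses. Hence *some $\theta_2\in H_2$ does not lose*. Lemma 1 now yields

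$$E|\theta_1\ <\ E|H\ \le\ E|\theta_2.$$

By C1 and C0, this contradicts $E|\theta_2\sqsubseteq E|\theta_1$. $\square$

### 5.2 Strict Favoring and Null Events

Nothing below is needed for Theorem 1.

**Proof of Theorem 2:** Suppose $H_1$ does not gain. By the strict clause of C5, some $\theta_1\in H_1$ does not gain, so $E|\theta_1\le E|H$ by Lemma 1. Every $\theta_2\in H_2$ then satisfies $E|\theta_2<E|H$, and therefore loses. Adding these hypotheses to $H_1$ one at a time, C5⁺ shows that $H$ loses. That is impossible, as shown above. $\square$

**Null simple hypotheses.** One might let agents regard some simple hypotheses as null, imposing C0 only on the others. Theorem 1 remains true in that setting if one adds C2, C5⁺, and the maximality axiom $A|B\le\Delta|\Delta$ (C3B in [QUOL]). Three routine facts are needed.

(i) *$\emptyset|X\sim\emptyset|Y$ for non-null $X,Y$.* Otherwise, combining the strict comparison with $X|X\sim Y|Y$ by C5⁺ would contradict C3A.

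(ii) *Subevents of null events are null.* If $A|\Delta<\emptyset|\Delta$, then C5⁺ and $\Delta\setminus A|\Delta\le\Delta|\Delta$ give $\Delta|\Delta<\Delta|\Delta$. So $\emptyset|\Delta\le A|\Delta$ for every $A$. For $A\subseteq N$, apply this also to $N\setminus A$ and use C5 to obtain $\emptyset|\Delta\le A|\Delta\le N|\Delta$. Now use C2.

(iii) *If $N\subseteq X$, with $N$ null and $X$ non-null, then $N|X\sim\emptyset|X$.* By C2 and C5, the chains $\Delta\supseteq X\supseteq X\setminus N$ and $\Delta\supseteq\Delta\supseteq X$ have tied spans. The upper link of the first is the lower link of the second. So C6 forces the other two links to tie, giving $X\setminus N|X\sim\Delta|\Delta\sim X|X$. By C5⁺, a strict comparison between $N|X$ and $\emptyset|X$ would break that tie.

For null $\theta\in H$, these facts and C4 give

$$\theta|E\cap H\ \sim\ E\cap\theta|E\cap H\ \sim\ \emptyset|E\cap H\ \sim\ \emptyset|H\ \sim\ \theta|H.$$

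So a null $\theta$ neither gains nor loses. In the proof of Theorem 1, $\theta_1$ loses. We may also choose $\theta_2$ to gain, since otherwise C5⁺ would make $H$ lose. Both are therefore non-null, and the proof ends as before.

### 5.3 Qualitative LP

**Proof of Theorem 3:** If two chains have tied upper links, their spans compare exactly as their lower links do. This is because C6′ preserves each of $<$, $\sim$, and $>$, and those cases are exhaustive. The same holds with "upper" and "lower" interchanged.

Put $D_\theta=B\cap C_\theta\cap\theta$. As $\theta$ varies, each of the expressions

$$\theta|A,\qquad A\cap\theta|\Delta,\qquad D_\theta|\Delta,\qquad B\cap\theta|\Delta,\qquad\theta|B$$

ranks the members of $\Theta$. Adjacent expressions give the same ranking, for the following reasons (using C4 throughout).

- *First and second.* The chains $\Delta\supseteq A\supseteq A\cap\theta$ all have the same upper link.
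- *Second and third.* The chains $\Delta\supseteq\theta\supseteq A\cap\theta$ and $\Delta\supseteq\theta\supseteq D_\theta$ have the same upper link. Their lower links tie by Condition 1 and C0, so their spans tie.
- *Third and fourth.* The chains $\Delta\supseteq B\cap\theta\supseteq D_\theta$ all have tied lower links, by Conditions 2 and 3 and C0.
- *Fourth and fifth.* The chains $\Delta\supseteq B\supseteq B\cap\theta$ all have the same upper link.

So the first and last rankings agree. $\square$

**The direction of Condition 2.** Theorem 3 fails if Condition 2 is replaced by $B|C_\theta\cap\theta\sim B|\theta$. To see this, order the group of increasing affine maps of $\mathbb R$ by eventual dominance. This total order is preserved by composition on either side. Choose $g$ and $c$ with $gc\ne cg$.

Let $\Theta=\{\theta,\eta\}$, let $A,B,C$ be the coordinate events of $\Omega=\{0,1\}^3$, and put $C_\theta=C_\eta=C$. Assign group elements $m(X)$ to events as follows.

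| $t$ | $m(t)$ | $m(B\cap t)$ | $m(C\cap t)$ | $m(B\cap C\cap t)=m(A\cap t)$ |
|---|---|---|---|---|
| $\theta$ | $1$ | $g$ | $c$ | $cg$ |
| $\eta$ | $g$ | $g$ | $gc$ | $gc$ |

Assign the identity $1$ to all other nonempty events, and an unused element to $\emptyset$, the only null event. Order the expressions $X|Y$ by $m(Y)^{-1}m(X\cap Y)$, and define $\sqsubseteq$ by C0. Then C1, C2, and C4 hold by construction, and C6′ holds because each span is its upper link times its lower link. The table gives Conditions 1 and 3 and the replacement for Condition 2. Yet $\theta|B\sim\eta|B$, while $\theta|A\not\sim\eta|A$ because $cg\ne gc$.
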